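# The critical decay exponent of the anchor in inertial subgradient extragradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeghad and Daili proved that an anchored inertial subgradient extragradient algorithm finds the minimum-norm solution of a pseudomonotone equilibrium problem when the anchoring weights are not summable. Their experiments also use summable weights of order $m^{-p}$. We determine how far inertia can close this gap for variational inequalities with a Lipschitz $C^1$ operator whose derivatives have numerical range in a sector of half-angle $\varphi\in[0,\pi/2]$. If $p>2-2\varphi/\pi$, we construct such a problem in $\ell^2$ on which the iterates from a given nonzero point stay away from the minimum-norm solution. This holds for every choice of inertia, even multi-step and problem-dependent, and for all step sizes above a given positive bound. If $\varphi<\pi/2$ and $0<p<2-2\varphi/\pi$, a fixed multi-step inertia with a small constant step size gives strong convergence to that solution on every solvable problem of the class. For the full monotone class, no nonincreasing summable sequence of weights suffices.

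*Keywords:* Equilibrium problem, variational inequality, inertial method, minimum-norm solution, lower bound, sectorial operator.

*AMS Subject Classification 2010:* 90C33, 47J25, 65K15.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$, and let $B$ be a real bifunction. The equilibrium problem of Blum and Oettli [6] is to

$$\text{find } v\in\mathscr S \text{ such that } B(v,t)\ge0\quad\forall t\in\mathscr S. \tag{1}$$

For $B(v,t)=\langle\Psi(v),t-v\rangle$ it is a variational inequality, with solution set $VI(\Psi,\mathscr S)$. The subgradient extragradient method [7] becomes strongly convergent when it is combined with Halpern's anchoring [8], as in [9]. Anchoring at the origin selects the solution of minimum norm.

Zeghad and Daili [20] studied the inertial scheme

$$\begin{cases}
s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big),\\
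t_m=\arg\min_{t\in\mathscr S}\big(\rho_mB(s_m,t)+\tfrac12\|t-s_m\|^2\big),\\
v_{m+1}=\arg\min_{t\in\mathscr T_m}\big(\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\big).
\end{cases}\tag{2}$$

Here $\mathscr T_m\supset\mathscr S$ is a half-space, $\rho_m$ follows an adaptive rule with parameter $\zeta\in(0,1)$, and $0<\mu<2/(1+\zeta)$. They assume that (1) is solvable and that $B$ is pseudomonotone, of Lipschitz type, convex and subdifferentiable in $t$, and weakly upper semicontinuous in $v$. Their Theorem 1 gives strong convergence to the minimum-norm solution for bounded $\gamma_m\ge0$, provided that

$$\delta_m\to0,\qquad \sum_m\delta_m=\infty,\qquad \gamma_m\|v_m-v_{m-1}\|=o(\delta_m). \tag{3}$$

Table 1 of [20] compares $\delta_m=(m+1)^{-p}$ for $p=1,\ 1.1,\ 1.5,\ 2$. The reported error decreases with $p$, and the other experiments use $p=2$. Only $p=1$ satisfies (3).

Without inertia, $\sum\delta_m=\infty$ is necessary [8]. Strong inertia, however, accumulates the effect of the anchor. In convex minimization this was developed by Attouch, Chbani and Riahi [2] and by Attouch and László [3]. Strongly convergent inertial algorithms appear in [1, 10], and Tikhonov weights of the critical order $m^{-2}$ are studied in [16, 21]. These works concern gradients and particular inertial laws. They leave open whether another inertia permits faster decay, and what happens when there is no potential.

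We answer both questions in terms of the angle $\varphi$ in Definition 2. The value $\varphi=0$ corresponds to convex minimization, and $\varphi=\pi/2$ to monotone problems. The critical exponent is

$$p^*(\varphi)=2-\frac{2\varphi}{\pi}.$$

Above it, one problem in $\ell^2$ defeats all inertial rules at once, for a given nonzero starting point and a given lower bound on the step sizes (Theorem 1). Below it, for $\varphi<\pi/2$, an inertia of fractional order with a small constant step succeeds (Theorem 2). We do not decide the case $p=p^*(\varphi)$ when $\varphi<\pi/2$.

The number $p^*(\varphi)$ is familiar in linear theory. It occurs in Szegő's polynomial inequality at a corner [18] and in the stability of fractional systems [12]. Spectral shapes are used to accelerate games in [4]. Theorem 2 is a global result for nonlinear constrained problems, and rests on the inequality in Lemma 4. To our knowledge, that inequality and both theorems are new.

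Section 2 collects the preliminaries. Section 3 states the general algorithm and proves the lower bound. Section 4 proves convergence with fractional inertia. Section 5 applies the results to the parameters of [20], and Section 6 concludes.

## 2 Basic definitions and lemmas

We write $P_K$ for the projection onto a closed convex set $K$. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Complex powers use the principal branch.

For $x\in\ell^2(\mathbb Z;\mathscr H)$, put $\hat x(\theta)=\sum_mx_me^{-im\theta}$. A power series in $z$ acts on sequences through $(zx)_m=x_{m-1}$, so its Fourier symbol is obtained by setting $z=e^{-i\theta}$. Unmarked norms and inner products of sequences are those of $\ell^2$.

**Definition 1.** The normal cone at $t\in\mathscr S$ is $N_{\mathscr S}(t)=\{\nu:\langle\nu,s-t\rangle\le0\ \ \forall s\in\mathscr S\}$.

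**Definition 2.** Let $0\le\varphi\le\pi/2$. A bounded linear operator $T$ is *$\varphi$-sectorial* if, for every $u$ in the complexification of $\mathscr H$, the number $\langle Tu,u\rangle$ is zero or has argument in $[-\varphi,\varphi]$. A $C^1$ map is $\varphi$-sectorial on a convex set if its derivative is $\varphi$-sectorial at each point of the set.

Such a map is monotone on that set. If $\varphi<\pi/2$, $k\ge0$ and $k\tan\varphi\le1$, then taking $u=u_1+iu_2$ gives

$$\langle Tu_1,u_1\rangle+\langle Tu_2,u_2\rangle+k\big(\langle Tu_1,u_2\rangle-\langle Tu_2,u_1\rangle\big)\ge0. \tag{4}$$

**Lemma 1** ([5, Chapter 23]). *Let $\Psi$ be continuous and monotone on $\mathscr S$, with $VI(\Psi,\mathscr S)\ne\emptyset$. Let $r$ be the minimum-norm solution and fix $\rho>0$. For each $\delta>0$ there is a unique $r_\delta\in\mathscr S$ such that*

$$-\delta r_\delta\in\rho\Psi(r_\delta)+N_{\mathscr S}(r_\delta).$$

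*Moreover, $\|r_\delta\|\le\|r\|$, and $r_\delta\to r$ in norm as $\delta\downarrow0$.*

**Lemma 2.** *For $0<\beta<1$ and $0\le\lambda<1$, define*

$$\gamma_j=\frac{\sin\pi\beta}{\pi}\int_\lambda^1u^{j-1}\Big(\frac{1-u}{u-\lambda}\Big)^\beta du,\qquad j\ge1. \tag{5}$$

*These numbers are positive, decreasing and $O(j^{-1-\beta})$, and*

$$1-\sum_{j\ge1}\gamma_jz^j=\Big(\frac{1-z}{1-\lambda z}\Big)^\beta,\qquad |z|\le1. \tag{6}$$

*In particular, $\sum_j\gamma_j=1$.*

*Proof.* Positivity and monotonicity are clear. The decay follows because the integrand is $O(u^{j-1}(1-u)^\beta)$ near $1$. For $\lambda=0$, the beta integral gives $\gamma_j=(-1)^{j+1}\binom\beta j$, which proves (6). The substitution $u=\lambda+(1-\lambda)u'$ reduces the general case to this one, with $z$ replaced by $(1-\lambda)z/(1-\lambda z)$. □

## 3 Algorithm and lower bound

We consider the following conditions on $\Psi:\mathscr H\to\mathscr H$.

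- $(A_1)$ $\Psi$ is $C^1$ and $L$-Lipschitz on $\mathscr H$.
- $(A_2)$ $\Psi$ is $\varphi$-sectorial on $\mathscr S$.
- $(A_3)$ $VI(\Psi,\mathscr S)\neq\emptyset$. Its element of minimum norm is denoted by $r$.
- $(A_4)$ For each $t\in\mathscr S$, the function $v\mapsto\langle\Psi(v),t-v\rangle$ is weakly sequentially upper semicontinuous on $\mathscr S$.

Together they imply all the assumptions on $B$ in [20]. Our examples satisfy $(A_4)$, but Theorem 2 does not need it.

> **Algorithm 1**
>
> **Initialization:** Take $v_0,v_1\in\mathscr S$.
>
> **Step 1:** Choose $w_m$ in the affine hull of $v_0,\dots,v_m,t_1,\dots,t_{m-1}$, and put $s_m=(1-\delta_m)w_m$.
>
> **Step 2:** Choose $\rho_m>0$ and put $t_m=P_{\mathscr S}(s_m-\rho_m\Psi(s_m))$.
>
> **Step 3:** Choose $\rho'_m>0$ and put $v_{m+1}=P_{\mathscr T_m}(s_m-\rho'_m\Psi(t_m))$, where
> $$\mathscr T_m=\{t:\langle s_m-\rho_m\Psi(s_m)-t_m,\ t-t_m\rangle\le0\}.$$

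**Remark 1.** Step 1 allows any number of inertial terms, with coefficients of any size and sign. They may be random or chosen with full knowledge of the problem. For variational inequalities, scheme (2) is a special case with $\rho'_m=\mu\rho_m$. Its step sizes satisfy $\rho_m\ge\min\{\rho_1,\zeta/L\}$, by the proof of [20, Lemma 4].

The lower bound uses matrices that reveal one coordinate per evaluation, as in Nesterov's worst-case quadratic [14, Section 2.1.2]. We take the shifted Grünwald matrices of [13]. In $\mathbb R^{2N}$, let $Y_l$ be the subspace supported on the last $l$ coordinates, with $Y_l=\mathbb R^{2N}$ for $l\ge2N$.

**Lemma 3.** *Let $1\le\alpha\le2$ and $\varphi_0=\pi(1-\alpha/2)$. There is $c>0$ such that, for every $N\geq1$, some injective $\varphi_0$-sectorial matrix $A$ of order $2N$ with $\|A\|\le4$ and some unit vector $y^*$ satisfy:*

*(i) $A(y-y^*)\in Y_{l+1}$ for all $y\in Y_l$ and $l\ge0$;*

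*(ii) $\langle A(y-y^*),y-y^*\rangle\ge cN^{-\alpha}$ for all $y\in Y_N$.*

*For $\alpha=2$, the matrix is symmetric.*

*Proof.* Write $(1-z)^\alpha=\sum g_jz^j$ and $(1-z)^{-\alpha}=\sum u_jz^j$, with $g_j=0$ for $j<0$. Put $A_{il}=-g_{i+1-l}$ for $0\le i,l<2N$. This Toeplitz matrix is symmetric when $\alpha=2$. Its symbol is

$$-e^{-i\theta}(1-e^{i\theta})^\alpha=(2\sin(\theta/2))^\alpha e^{i(\pi-\theta)(1-\alpha/2)},\qquad0<\theta<2\pi.$$

The norm bound and sectoriality follow from Parseval's identity.

Let $u=(u_0,\dots,u_{2N-1})$ and $y^*=u/\|u\|$. The two series are reciprocal, so $Au\in Y_1$. Also $AY_l\subset Y_{l+1}$. This proves (i).

We have $\sum g_j=0$, $g_0=1$, and $g_j\ge0$ for $j\ne1$. Extending $e\in\mathbb R^{2N}$ by zero, we get

$$\langle Ae,e\rangle=\frac12\sum_{j\ne1}g_j\sum_{i\in\mathbb Z}(e_i-e_{i+1-j})^2. \tag{7}$$

The term $j=0$ shows that $A$ is injective.

Suppose that $e_i=u_i$ for $0\le i<N$. If $\alpha=1$ then $u_i=1$, and if $\alpha=2$ then $u_i=i+1$. In both cases the term $j=0$ is at least $N^{\alpha-1}/2$. If $1<\alpha<2$, then $u_i\asymp(i+1)^{\alpha-1}$ and $g_j\asymp j^{-1-\alpha}$ for $j\ge2$. Hence (7) is at least

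$$\frac12\sum_{i=0}^{N-1}u_i^2\sum_{j\ge i+2}g_j\ge cN^{\alpha-1}.$$

In all cases $\|u\|^2\le CN^{2\alpha-1}$, and (ii) follows. □

We now turn the error in (ii) into a force that holds the iterates against a face of $\mathscr S$. Affine combinations cannot leave that face.

**Theorem 1.** *Let $\varphi\in[0,\pi/2]$ and $\alpha\in[1,2]$. Assume either that $\alpha>p^*(\varphi)$, or that $\varphi\in\{0,\pi/2\}$ and $\alpha=p^*(\varphi)$. Let $\{\bar\delta_m\}\subset(0,1)$ be nonincreasing, with*

$$\sum_mm^{\alpha-1}\bar\delta_m<\infty.$$

*Fix $\underline\rho>0$ and $v_0=v_1\in\ell^2\setminus\{0\}$. Then there is a problem in $\ell^2$, with $v_1\in\mathscr S$, that satisfies $(A_1)$–$(A_4)$ with $L=1$ and has the following property. Every run of Algorithm 1 with $0\le\delta_m\le\bar\delta_m$ and $\rho_m,\rho_m'\ge\underline\rho$ satisfies*

$$\|v_m-r\|\ge\|v_1\|\qquad\forall m\ge1.$$

*Proof.* **The linear part.** By Cauchy condensation, the numbers $b_k=2^{k\alpha}\bar\delta_{2^k}$, $k\ge0$, are summable. Choose $a_k\in(0,1]$ with $a_k\to0$ and $\sum b_k/a_k<\infty$. Let $A_k,y_k^*$ be given by Lemma 3 for $N_k=2^{k+2}$. On the Hilbert sum $Y=\bigoplus_k\mathbb R^{2N_k}$, set

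$$A=\bigoplus_ka_kA_k,\qquad y^*=\bigoplus_k\sqrt{b_k/a_k}\;y_k^*.$$

The operator $A$ is compact, injective and $\varphi_0$-sectorial. Define

$$q(y)=\langle A(y-y^*),y-y^*\rangle,\qquad d(y)=\frac{q(y)}{1+q(y)}.$$

Let $Y_l$ now denote the vectors supported on the last $l$ coordinates of every block. If $2^k\le m<2^{k+1}$, then $2m\le N_k$. So Lemma 3(ii), applied to block $k$, gives $q(y)\ge cb_kN_k^{-\alpha}$ for $y\in Y_{2m}$. Consequently, for some $c_1>0$,

$$d(y)\ge c_1\bar\delta_m\qquad\forall m\ge1,\ y\in Y_{2m}. \tag{8}$$

**The operator.** Take a compactly supported smooth function $\chi$ on $\mathbb R$ that equals $e^{-x}$ on $[0,1]$. For a small $\epsilon\in(0,1)$, define on $\mathbb R\times Y$

$$\Psi_0(x,y)=\begin{cases}\big(\epsilon\chi'(x)d(y),\ A(y-y^*)\big),&\alpha<2,\\[2pt]
\nabla\big(\tfrac12q(y)+\epsilon\chi(x)d(y)\big),&\alpha=2.\end{cases}$$

For $0\le x\le1$, in both cases, the first component is $-\epsilon e^{-x}d(y)$ and the second is a positive multiple of $A(y-y^*)$.

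Put $A_s=(A+A^*)/2$ and $w=A_s(y-y^*)$. Then

$$\nabla d=\frac{2w}{(1+q)^2},\qquad \nabla^2d=\frac{2A_s}{(1+q)^2}-\frac{8\,w\otimes w}{(1+q)^3},\qquad |\langle\eta,w\rangle|^2\le q\,\langle A_s\eta,\eta\rangle \tag{9}$$

for every complex vector $\eta$. Thus $\Psi_0$ is $C^1$ with bounded derivative. Since $A$ is compact, $\Psi_0$ maps weakly convergent sequences to norm convergent ones.

To check sectoriality, let $0\le x\le1$. For a complex vector $(\xi,\eta)$, put $\tau=\epsilon\chi d|\xi|^2+\langle A_s\eta,\eta\rangle$. By (9),

$$\epsilon\chi\,|\xi|\,|\langle\eta,\nabla d\rangle|\le2\epsilon\chi|\xi|\sqrt{d\,\langle A_s\eta,\eta\rangle}\le\sqrt\epsilon\,\tau. \tag{10}$$

If $\alpha<2$, the quadratic form of $\Psi_0'$ is $\epsilon\chi d|\xi|^2+\langle A\eta,\eta\rangle$ plus a term bounded by (10). The first expression lies in the sector of half-angle $\varphi_0$ and has real part $\tau$. So the whole form has nonnegative real part, and its argument is at most $\varphi_0+\arcsin\sqrt\epsilon$ in absolute value.

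If $\alpha=2$, the derivative is symmetric. By (9) and (10), its form is at least $(1-2\sqrt\epsilon-8\epsilon)\tau$.

Under the assumptions on $\alpha$ and $\varphi$, a small $\epsilon$ therefore makes $\Psi_0$ $\varphi$-sectorial on $[0,1]\times Y$. Divide $\Psi_0$ by a Lipschitz constant to obtain $\Psi$. By (8), there is $c_2>0$ such that the first component of $\Psi$ is at most $-c_2\bar\delta_m$ on $[0,1]\times Y_{2m}$, for all $m$. Choose

$$0<x_0<\min\{1,c_2\underline\rho\},\qquad\mathscr S=[0,x_0]\times Y.$$

At a solution the second component of $\Psi$ vanishes, so $y=y^*$. Conversely, $\Psi(x,y^*)=0$. Hence $VI(\Psi,\mathscr S)=[0,x_0]\times\{y^*\}$ and $r=(0,y^*)$. Conditions $(A_1)$–$(A_4)$ hold.

**The iterates.** Start from $v_0=v_1=(x_0,0)$. We prove by induction that

$$v_0,\dots,v_m,t_1,\dots,t_{m-1}\in\{x_0\}\times Y_{2m-2}.$$

This is true for $m=1$. If it holds for $m$, then $w_m$ lies in the same affine space, so $s_m\in\{(1-\delta_m)x_0\}\times Y_{2m-2}$. The first coordinate of $s_m-\rho_m\Psi(s_m)$ is at least

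$$(1-\bar\delta_m)x_0+c_2\underline\rho\,\bar\delta_m>x_0.$$

Together with Lemma 3(i), this gives $t_m\in\{x_0\}\times Y_{2m-1}$ and $\mathscr T_m=(-\infty,x_0]\times Y$. The same estimate applies to $s_m-\rho_m'\Psi(t_m)$. Hence $v_{m+1}\in\{x_0\}\times Y_{2m}$, which completes the induction.

Thus $\|v_m-r\|\ge x_0=\|v_1\|$. Finally, linear isometries and the dilations $(\Psi,\mathscr S)\mapsto(a\Psi(\cdot/a),a\mathscr S)$ preserve the assumptions and the algorithm. They carry $(x_0,0)$ to the prescribed starting point in $\ell^2$. □

**Remark 2.** The starting point must be nonzero. If $v_0=0$, every multiple of $v_m$ is allowed in Step 1, so inertia can imitate a larger anchoring weight.

## 4 Fractional inertia and convergence analysis

Throughout this section, fix

$$0\le\varphi<\frac\pi2,\qquad1<\alpha<p^*(\varphi),\qquad\beta=\alpha-1,\qquad\frac{\beta\pi}2<\psi<\frac\pi2-\varphi.$$

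We use Algorithm 1 with the weights (5):

$$w_m=v_m+\sum_{j=1}^m\gamma_j(v_{m+1-j}-v_{m-j}). \tag{11}$$

The proof follows the multiplier method of Zames and Falb [19], applied to optimization with exponential weights in [11]. Those multipliers rely on a convex potential. The next lemma constructs one that is valid without a potential. Its first step uses harmonic extension, as in proofs of the Stroock–Varopoulos inequality [15].

**Lemma 4.** *There is a probability sequence $\{\kappa_j\}_{j\in\mathbb Z}$, depending only on $\varphi$ and $\psi$, with $\kappa_j=O(j^{-2})$ and the following properties. Put $\Lambda(\theta)=1-\sum_j\kappa_je^{-ij\theta}$.*

*(i) $\Lambda(\theta)=ce^{i\psi}\theta+O(\theta^2)$ as $\theta\downarrow0$, for some $c>0$.*

*(ii) $\operatorname{Re}\big[(1-e^{-i\theta})\overline{\Lambda(\theta)}\big]>0$ for $0<\theta\le\pi$.*

*(iii) Let $G$ be a $C^1$ map that is $\varphi$-sectorial on a convex set $K\ni0$, with $G(0)=0$. Every finitely supported sequence $\{x_m\}\subset K$ satisfies*

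$$\sum_m\Big\langle G(x_m),\ x_m-\sum_j\kappa_jx_{m-j}\Big\rangle\ge0.$$

*Proof.* Choose $k>\tan\psi$ with $k\tan\varphi\le1$, and then $\epsilon>0$ with $k/(1+2k\epsilon)=\tan\psi$. For $a\in\mathbb R$ and $b>0$, put

$$x(a)=x_{\lfloor a\rfloor},\qquad\chi(a)=\frac\epsilon2e^{-\epsilon|a|},\qquad \mathcal P_b(a)=\frac{b}{\pi(a^2+b^2)}.$$

The function $X(a,b)=(\mathcal P_b*\chi*x)(a)$ is harmonic. It takes values in the convex hull of the $x_m$, which is a compact subset of $K$. For $b\ge1$, its partial derivatives $X_a,X_b$ are $O((a^2+b^2)^{-1})$.

Consider the planar vector field

$$V=\big(\langle G(X),X_a+kX_b\rangle,\ \langle G(X),X_b-kX_a\rangle\big).$$

Since $X$ is harmonic, $\operatorname{div}V$ is the left side of (4) with $T=G'(X)$, $u_1=X_a$ and $u_2=X_b$. It is therefore nonnegative. The flux of $V$ through large semicircles tends to zero, so the divergence theorem on $\{b>1\}$ yields

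$$\int_{\mathbb R}\langle G(X),kX_a-X_b\rangle\big|_{b=1}\,da\ge0. \tag{12}$$

We transfer (12) to the points $x_m$. Set

$$U=\mathcal P_1*\chi,\qquad\sigma=1+k\epsilon,\qquad Q=\sigma U+kU'-(\partial_b\mathcal P_b|_{b=1})*\chi.$$

We have $|U'|\le\epsilon U$ and $|\partial_b\mathcal P_b|\le\mathcal P_b/b$. Hence $0\le Q\le2\sigma U$. Also $\int Q=\sigma$. At $b=1$,

$$kX_a-X_b=\int Q(a-a')\big(x(a')-X(a,1)\big)\,da'.$$

Monotonicity gives $\langle G(X),x(a')-X\rangle\le\langle G(x(a')),x(a')-X\rangle$. Since $Q\ge0$, we may insert this in (12). Integrating first in $a$, we obtain

$$\int\big\langle G(x(a')),\ x(a')-(\kappa*x)(a')\big\rangle\,da'\ge0,\qquad\kappa=\sigma^{-1}Q(-\,\cdot)*U.$$

The function $\kappa$ is a probability density, and $\kappa(a)=O(a^{-2})$. As $x$ is a step function, the last inequality is (iii) for the probability sequence

$$\kappa_j^0=\int\kappa(a)\max\{0,1-|a-j|\}\,da=O(j^{-2}).$$

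The Fourier transforms satisfy $\hat U=1-|\theta|+O(\theta^2)$ and $\hat Q=(\sigma+ik\theta+|\theta|)\hat U$. Therefore

$$1-\hat\kappa(\theta)=\sigma^{-1}\big((1+2k\epsilon)|\theta|+ik\theta\big)+O(\theta^2).$$

The piecewise linear interpolant of $a\mapsto e^{-ia\theta}$ at the integers has uniform error $O(\theta^2)$. So $\sum\kappa_j^0e^{-ij\theta}=\hat\kappa(\theta)+O(\theta^2)$. This proves (i) for $\kappa^0$, and hence (ii) for small $\theta$.

The sequence $\kappa^1$ with mass $1/2$ at each of $\pm1$ also satisfies (iii), by monotonicity. For this sequence, $\Lambda=1-\cos\theta$ and the expression in (ii) is $(1-\cos\theta)^2$. Thus $\tau\kappa^0+(1-\tau)\kappa^1$ has all the required properties when $\tau>0$ is small. □

For $R>1$ and $\eta>0$, define an operator on $\ell^2(\mathbb Z;\mathscr H)$ by

$$(Mx)_m=(1+\eta)x_m-\sum_j\kappa_jR^{-|j|}x_{m-j},$$

and denote its symbol by $\hat M$. The next lemma adapts Lemma 4 to constraints and finite time.

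**Lemma 5.** *Assume $(A_1)$ and $(A_2)$, and let $\rho>0$. Let $(\bar t,\bar f)$ and $(t_m,f_m)$, $1\le m\le n$, belong to the graph of $\rho\Psi+N_{\mathscr S}$. Put*

$$\xi_m=R^{m-n}(t_m-\bar t),\qquad F_m=R^{m-n}(f_m-\bar f)\qquad(1\le m\le n),$$

*and $\xi_m=F_m=0$ for $m\le0$. Then $F$ has an $\ell^2$ extension to $\mathbb Z$ such that $\langle F,M\xi\rangle\ge0$ for every $\ell^2$ extension of $\xi$.*

*Proof.* Let $K=\mathscr S-\bar t$, $G(x)=\rho\Psi(\bar t+x)-\rho\Psi(\bar t)$ and $W_m=R^{2(m-n)}$. Define

$$(\Pi x)_m=\frac1{1+\eta}\sum_j\kappa_j\frac{\min\{W_m,W_{m-j}\}}{W_m}\,x_{m-j}.$$

For the norm $\sum W_m\|x_m\|$, the operator $\Pi$ has norm at most $1/(1+\eta)$. It preserves $K$-valued sequences, because $K$ is closed and convex and contains $0$.

Set $x_m=t_m-\bar t$ for $1\le m\le n$, and $x_m=0$ for $m\le0$. By the contraction principle, $x$ has a $K$-valued extension of finite norm with $x_m=(\Pi x)_m$ for $m>n$. We claim that

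$$\sum_{m=1}^nW_m\langle f_m-\bar f,(x-\Pi x)_m\rangle\ge0. \tag{13}$$

Write $f_m-\bar f=G(x_m)+\nu_m-\bar\nu$, with $\nu_m\in N_{\mathscr S}(t_m)$ and $\bar\nu\in N_{\mathscr S}(\bar t)$. We treat the three terms separately.

For the first term, apply Lemma 4(iii) to the sequence equal to $x_m$ for $l\le m\le l'$ and zero elsewhere. Multiply by $W_l-W_{l-1}$, sum over $l\in\mathbb Z$, and let $l'\to\infty$. Since $x$ is bounded and $\sum W_m\|G(x_m)\|<\infty$, we get

$$\sum_mW_m\langle G(x_m),x_m-(1+\eta)(\Pi x)_m\rangle\ge0.$$

Add $\eta\sum W_m\langle G(x_m),x_m\rangle\ge0$ and divide by $1+\eta$. Only the indices $1\le m\le n$ then contribute, which gives the required sign.

For the second term, $\langle\nu_m,(x-\Pi x)_m\rangle\ge0$ because $(\Pi x)_m\in K$.

For the third, put $y_m=-\langle\bar\nu,x_m\rangle\ge0$. The norm bound on $\Pi$ gives $\sum_{m\in\mathbb Z}W_m(y-\Pi y)_m\ge0$. The terms with $m>n$ vanish, and those with $m\le0$ are nonpositive. This proves (13).

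The sequence $\tilde\xi_m=R^{m-n}x_m$ is an $\ell^2$ extension of $\xi$, and

$$(M\tilde\xi)_m=(1+\eta)R^{m-n}(x-\Pi x)_m.$$

By (13), $\langle F,M\tilde\xi\rangle\ge0$ for every $\ell^2$ extension of $F$. The convolution part of $M$ has norm at most $1$, so the contraction principle provides an extension with $(M^*F)_m=0$ for $m>n$. For this choice, $\langle F,M\xi\rangle$ does not depend on how $\xi$ is extended. □

**Lemma 6.** *There are $\lambda\in(0,1)$ and $\eta_0,c,C>0$, depending only on $\varphi,\alpha,\psi$, with the following property. Let $0<\delta\le1/2$, let $J\ge2$ be an integer, and put $h=\delta^{1/\alpha}$, $R=e^{1/J}$ and $\eta=\eta_0h$. If $hJ/\log J$ is sufficiently large, then*

$$H(z)=\delta+(1-\delta)(1-Rz)\Big(1-\sum_{j=1}^J\gamma_jR^jz^j\Big)$$

*has no zero in $|z|\le1$. Moreover, for $|\theta|\le\pi$,*

$$\begin{gathered}|H(e^{-i\theta})|\le C(h+|\theta|)^\alpha,\qquad|\hat M(\theta)|\le C(h+|\theta|),\\ \operatorname{Re}\big[H(e^{-i\theta})\overline{\hat M(\theta)}\big]\ge c(h+|\theta|)^{1+\alpha}.\end{gathered} \tag{14}$$

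*Proof.* By conjugation it suffices to treat $\theta\ge0$. Let

$$H_0(z)=(1-z)\Big(\frac{1-z}{1-\lambda z}\Big)^\beta.$$

On the closed unit disc, $|H_0|\asymp|1-z|^\alpha$ and $|\arg H_0|\le\alpha\pi/2<\pi$. For $z=e^{-i\theta}$ with $0<\theta\le\pi$, we have $0\le\arg(1-\lambda z)\le\arg(1-z)\le\pi/2$, so $\arg H_0\in[0,\alpha\pi/2]$.

Both $\psi$ and $\alpha\pi/2-\psi$ are less than $\pi/2$. By Lemma 4(i), the argument of $H_0\overline\Lambda$ therefore stays in a compact subset of $(-\pi/2,\pi/2)$ on some interval $(0,\theta_0]$ independent of $\lambda$. On $[\theta_0,\pi]$, the function $H_0$ tends uniformly to $1-e^{-i\theta}$ as $\lambda\uparrow1$. By Lemma 4(ii), we can fix $\lambda$ so that

$$\operatorname{Re}(H_0\overline\Lambda)\ge c\theta^{1+\alpha},\qquad0\le\theta\le\pi.$$

Put $H_1=\delta+(1-\delta)H_0$. The bound on $\arg H_0$ gives $|H_1|\asymp(h+|1-z|)^\alpha$ on the disc. Using $\operatorname{Re}\Lambda\ge0$ and then Young's inequality, we find

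$$\begin{aligned}\operatorname{Re}\big[H_1\overline{(\eta+\Lambda)}\big]&\ge\eta_0h^{1+\alpha}-C\eta_0h\theta^\alpha+c\theta^{1+\alpha}\\&\ge(\eta_0-C'\eta_0^{1+\alpha})h^{1+\alpha}+\tfrac c2\theta^{1+\alpha}.\end{aligned}$$

Fix $\eta_0$ small. Then (14) holds with $H_1$ and $\eta+\Lambda$ in place of $H$ and $\hat M$.

It remains to bound the differences. Since $\kappa_j=O(j^{-2})$,

$$|\hat M-\eta-\Lambda|\le\sum_j\kappa_j\min\{1,|j|/J\}\le C\frac{\log J}J.$$

By Lemma 2, $\sum_{j\le J}\gamma_j(R^j-1)+\sum_{j>J}\gamma_j\le CJ^{-\beta}$. With (6), this gives on the closed disc

$$|H-H_1|\le C\Big(\frac{|1-z|^\beta}J+\frac{|1-z|+J^{-1}}{J^\beta}\Big)\le C(hJ)^{-\beta}(h+|1-z|)^\alpha.$$

Relative to $h+|\theta|$ and $(h+|1-z|)^\alpha$, respectively, both differences tend to zero as $hJ/\log J\to\infty$. All the assertions follow. □

**Theorem 2.** *Let $0\le\varphi<\pi/2$ and $1<\alpha<p^*(\varphi)$. There are $\lambda\in(0,1)$ and $c_0>0$, depending only on $\varphi$ and $\alpha$, with the following property. Assume $(A_1)$–$(A_3)$. Run Algorithm 1 with the inertia (5), (11) for $\beta=\alpha-1$, and with*

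$$\rho_m=\rho_m'=\rho\in(0,c_0/L],\qquad\delta_m=a(m+1)^{-p},\quad0<a\le1,\quad0<p<\alpha.$$

*Then $v_m\to r$ in norm for all $v_0,v_1\in\mathscr S$.*

*Proof.* Fix $\psi$ as above, take $\lambda$ from Lemma 6, and assume $\rho L\le1/2$.

**One iteration.** We view Steps 2 and 3 as an inexact proximal step, in the sense of Solodov and Svaiter [17]. Projection onto $\mathscr T_m$ subtracts a nonnegative multiple of $s_m-\rho\Psi(s_m)-t_m\in N_{\mathscr S}(t_m)$. Hence

$$f_m:=s_m-v_{m+1}\in\rho\Psi(t_m)+N_{\mathscr S}(t_m).$$

Since $t_m=P_{\mathscr T_m}(s_m-\rho\Psi(s_m))$, we have $\|v_{m+1}-t_m\|\le\rho L\|s_m-t_m\|$. The triangle inequality then gives

$$\|v_{m+1}-t_m\|\le2\rho L\|f_m\|. \tag{15}$$

**Freezing the anchor.** Fix a large $n$ and set

$$\delta=\delta_n,\quad h=\delta^{1/\alpha},\quad J=\lceil h^{-1}\log^2n\rceil,\quad R=e^{1/J},\quad D=\|r\|+\max_{0\le j\le n+1}\|v_j\|.$$

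We have $hJ\sim\log^2n$. Since $0<p<\alpha$, both $h$ and $J/n$ are $O(n^{-\epsilon})$ for some $\epsilon>0$. For large $n$, Lemma 6 applies and $J+2\le n/2$.

Apply Lemma 5 with $(\bar t,\bar f)=(r_\delta,-\delta r_\delta)$ and $\eta=\eta_0h$, and let $F$ be the resulting extension. For $1\le m\le n$, put

$$E_m=R^{m-n}(v_{m+1}-r_\delta),\qquad b_m=R^{m-n}(v_{m+1}-t_m),\qquad g_m=F_m+(HE)_m.$$

Here $E_m=0$ for $m\le0$, and $b_m=g_m=0$ outside $[1,n]$.

Summation by parts and the monotonicity of $\gamma_j$ give

$$\Big\|\sum_{j=l}^m\gamma_j(v_{m+1-j}-v_{m-j})\Big\|\le2\gamma_lD\qquad(1\le l\le m\le n).$$

In particular, $\|w_m\|\le3D$ and $\|g_m\|\le CDR^{m-n}$. For $J+2\le m\le n$, substitution of (11) yields

$$R^{n-m}g_m=(\delta-\delta_m)w_m+(1-\delta)\sum_{j=J+1}^m\gamma_j(v_{m+1-j}-v_{m-j}).$$

For $m\ge n/2$, the right side has norm at most $CD\big(\delta(n-m)/n+J^{-\alpha}\big)$. Using the cruder bound for $m<n/2$, we obtain

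$$\|g\|\le CD\Big(J^{1/2-\alpha}+\frac{\delta J^{3/2}}n+\sqrt n\,e^{-n/(2J)}\Big). \tag{16}$$

**The energy estimate.** The polynomial $H$ has no zero in the closed unit disc, so the power series of $1/H$ has summable coefficients. Thus $H^{-1}(g-F)$ belongs to $\ell^2$. It vanishes for $m\le0$ and solves the same recursion as $E$ for $m\le n$. We use it to extend $E$, so that $F=g-HE$ on all of $\mathbb Z$.

The sequence $E-b$ extends $\xi$. Lemma 5 gives $\langle F,M(E-b)\rangle\ge0$, that is,

$$\langle HE,ME\rangle\le\langle g,ME\rangle-\langle F,Mb\rangle. \tag{17}$$

Define

$$\|E\|_+^2=\frac1{2\pi}\int_{-\pi}^\pi(h+|\theta|)^{1+\alpha}\|\hat E(\theta)\|^2d\theta.$$

By (14), Parseval's identity and $\alpha>1$,

$$\langle HE,ME\rangle\ge c\|E\|_+^2,\qquad\|ME\|\le Ch^{-\beta/2}\|E\|_+,\qquad\|F\|\le\|g\|+C\|E\|_+.$$

Also $\|M\|\le C$. Since $\sum_{m\le n}R^{2(m-n)}\le J$, inequality (15) gives $\|b\|\le2\rho L(\|F\|+\delta D\sqrt J)$. Therefore (17) implies

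$$c\|E\|_+^2\le Ch^{-\beta/2}\|g\|\,\|E\|_++C\rho L\big(\|E\|_+^2+\|g\|^2+\delta^2D^2J\big).$$

The constants in this inequality depend only on $\varphi$ and $\alpha$. Take $c_0=\min\{1/2,\ c/(2C)\}$. For $\rho L\le c_0$, it follows that

$$\|E\|_+\le C\big(h^{-\beta/2}\|g\|+\delta D\sqrt J\big). \tag{18}$$

**Conclusion.** Fourier inversion and the Cauchy–Schwarz inequality give $\|E_n\|\le Ch^{-\alpha/2}\|E\|_+$. Combining this with (16), (18) and $\delta=h^\alpha$, we get

$$\|v_{n+1}-r_{\delta_n}\|\le CD\Big[(hJ)^{1/2-\alpha}+\sqrt{hJ}\Big(\frac Jn+h^{\beta/2}\Big)+h^{1/2-\alpha}\sqrt n\,e^{-n/(2J)}\Big].$$

Every term in the bracket tends to zero. Hence

$$\|v_{n+1}-r_{\delta_n}\|\le o(1)\Big(\|r\|+\max_{j\le n+1}\|v_j\|\Big). \tag{19}$$

Once the factor $o(1)$ is at most $1/2$, any $v_{n+1}$ that attains this maximum satisfies $\|v_{n+1}\|\le3\|r\|$. So $\{v_m\}$ is bounded. Now (19) and Lemma 1 give $v_m\to r$. □

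## 5 Application to the Zeghad–Daili parameters

We first return to scheme (2).

**Corollary 1.** *Let $\{\delta_m\}\subset(0,1)$ be nonincreasing and summable. Fix the step size parameters of (2) and a point $v_0=v_1\in\ell^2\setminus\{0\}$. There is a monotone problem satisfying all the assumptions on $B$ in [20] such that $\|v_m-r\|\ge\|v_1\|$ for every real sequence $\{\gamma_m\}$ and every $m$. If $\sum m\delta_m<\infty$, the problem can be taken to be smooth convex minimization over $\mathscr S$.*

*Proof.* By Remark 1, Theorem 1 applies with $\underline\rho=\min\{1,\mu\}\min\{\rho_1,\zeta\}$. Take $(\varphi,\alpha)=(\pi/2,1)$ for the first claim and $(0,2)$ for the second. □

Call $p>0$ *admissible for $\varphi$* if Algorithm 1 with $\delta_m=(m+1)^{-p}$ can be made to converge in norm to $r$ on every problem satisfying $(A_1)$–$(A_4)$, from all starting points. The inertia is free. The step sizes must have a positive lower bound that depends only on $L$, $p$ and $\varphi$.

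**Corollary 2.** *For $0\le\varphi\le\pi/2$, every $p\in(0,p^*(\varphi))$ is admissible, and no $p>p^*(\varphi)$ is admissible.*

*Proof.* Let $p<p^*(\varphi)$. If $\varphi<\pi/2$, apply Theorem 2 with $\max\{1,p\}<\alpha<p^*(\varphi)$. If $\varphi=\pi/2$, apply [20, Theorem 1] with $\gamma_m=0$, which also covers $p=1$.

Let $p>p^*(\varphi)$. Apply Theorem 1 with $\alpha=p^*(\varphi)$ if $\varphi\in\{0,\pi/2\}$, and with $p^*(\varphi)<\alpha<\min\{p,2\}$ otherwise. □

Table 1: The exponents tested in [20].

| $p$ | Admissible for | Not admissible for |
|---|---|---|
| $1$ | all $\varphi\le90^\circ$ | none |
| $1.1$ | $\varphi<81^\circ$ | $\varphi>81^\circ$ |
| $1.5$ | $\varphi<45^\circ$ | $\varphi>45^\circ$ |
| $2$ | $\varphi=0$ is not decided here | every $\varphi>0$ |

**Remark 3.** The test problem of [20] is the Nash–Cournot model $B(v,t)=\langle Pv+Qt+q,t-v\rangle$. It is equivalent to the variational inequality with $\Psi(v)=(P+Q)v+q$. For the matrices used there, $P+Q$ is symmetric and positive definite. Thus $\varphi=0$ and the solution is unique, so that experiment cannot reveal a failure to select the minimum-norm solution.

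## 6 Conclusions

For nonincreasing weights, the condition $\sum\delta_m=\infty$ in [20] cannot be removed by any choice of inertia, even for monotone Lipschitz variational inequalities. For smooth $\varphi$-sectorial problems with $\varphi<\pi/2$, it can be removed by fractional inertia and a small constant step. With step sizes bounded below, the supremum of the admissible decay exponents is exactly $2-2\varphi/\pi$.

Two questions are not settled here. One is whether the critical exponent itself is admissible for Algorithm 1 when $\varphi<\pi/2$. The other is whether the single inertial term of (2) can reach the same exponents as (11), which uses the whole history.
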